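\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\ASV}{\mathrm{ASV}}
\newcommand{\sz}[1]{|\!|\!|#1|\!|\!|}

\title{Symmetric and deflation-based SOBI when the number of sources is large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second order blind identification (SOBI) recovers $p$ latent time series from $T$ observations of their mixtures by jointly diagonalizing autocovariance matrices. The limiting distributions of its symmetric and deflation-based versions are known for fixed $p$, but they are applied to recordings with more than a hundred channels. We ask how fast $p$ may grow before this theory breaks down. For a class of Gaussian sources we prove that the expansion, the asymptotic normality and the variance formula for the off-diagonal elements of the symmetric estimate all hold whenever the formula itself predicts a small error in each row, with a logarithmic margin for the closest pair of sources. The sampling noise may be far larger in norm than the gaps between the sources. For well spread AR($d$) sources, symmetric SOBI obeys its classical limit theory as soon as any consistent estimate exists. If $d\ge3$, it is enough that $p/T\to0$. The deflation-based estimate lacks this property. We give MA(2) sources for which the symmetric estimate needs $T\gg p^2\log p$, while the deflation-based estimate is inconsistent throughout $p^2\le T\ll p^4/\log^3p$.

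Keywords: Asymptotic normality; Blind source separation; High dimension; Joint diagonalization; Minimum distance index
\end{abstract}

\section{Introduction}

In second order source separation one observes $x_t=\Omega z_t$, $t=1,\dots,T$, where the $p$ components of $z_t$ are uncorrelated stationary series and the mixing matrix $\Omega$ is unknown. The SOBI method of Belouchrani et al.\ (1997) estimates $\Omega^{-1}$ by making $K$ sample autocovariance matrices as diagonal as possible. The rows of the estimate are computed either all at once (symmetric SOBI) or successively (deflation-based SOBI).

For fixed $p$, the limiting distribution was found by Miettinen et al.\ (2014) in the deflation-based case and by Miettinen et al.\ (2016) in the symmetric case. The latter paper shows that neither estimate dominates the other. It also selects lags for an EEG recording by adding estimated limiting variances along rows of a $129\times129$ unmixing matrix, and reports much larger variance estimates for the deflation-based method there. With many sources, however, some must have nearly equal autocorrelations, and the noise in the autocovariance matrices has norm of order $\sqrt{p/T}$. For which $p$ and $T$ do these sums of variances describe the actual error? And do the two estimates need comparable amounts of data?

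The results we know of require the noise to be small compared with the least gap $\delta$ between the sources. This is so for the perturbation analyses of joint diagonalizers by Cardoso (1994) and Cai and Li (2017). The gap-free bounds of He and Kressner (2022) concern the off-diagonal residual and not the diagonalizer. The closest statistical work is that of Zhang, Hao and Yao (2022), who let $p$ grow in the spatial model of Bachoc et al.\ (2020). They study a different estimate, based on a single eigendecomposition, and obtain rates for complete separation under a gap condition that forces $p^3$ to be negligible compared with the sample size. For principal components, Jirak and Wahl (2023) replace the least gap by a sum over all gaps, and our condition is in that spirit.

We replace the condition $p/(T\delta^2)\to0$ by one that is essentially the smallness of the predicted row errors. Under it we obtain, for symmetric SOBI itself, the limiting distribution of each off-diagonal element, the exact first order risk, and the validity of plug-in variance estimates. We then show that the deflation-based estimate may need nearly the square of the sample size that suffices for the symmetric one.

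Section~\ref{model} gives the model and Section~\ref{est} the estimates. The theory for symmetric SOBI is in Section~\ref{asy}, and Section~\ref{ar} shows that its range of validity is the largest possible for autoregressive sources. The two estimates are compared in Section~\ref{comp}, and Section~\ref{concl} concludes. All proofs are in the Appendix.

\section{Source separation model with many components}\label{model}

Let $x_t=\Omega z_t$ with $\Omega$ invertible and $p\ge2$. Write $\lambda_{kj}$ for the autocorrelation of the $j$th source at lag $k$, and $f_j(\omega)=1+2\sum_{k\ge1}\lambda_{kj}\cos k\omega$. The lags used by SOBI are $1,\dots,K$. Put
\[
\lambda_j=(\lambda_{1j},\dots,\lambda_{Kj})',\qquad r_{ij}=|\lambda_i-\lambda_j|,\qquad \delta=\min_{i\ne j}r_{ij},
\]
and $\Lambda_k=\mathrm{diag}(\lambda_{k1},\dots,\lambda_{kp})$, so that $\Lambda_0=I$. Here $|\cdot|$ is the Euclidean norm, while $\|\cdot\|$ and $\|\cdot\|_F$ will be the operator and Frobenius norms. We assume that, for some constant $\kappa$,
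\begin{itemize}
\item[(C1)] the sources are independent stationary Gaussian series with mean zero and variance one, $\kappa^{-1}\le f_j\le\kappa$, and $\sum_{k\ge1}k\lambda_{kj}^2\le\kappa$;
\item[(C2)] $\delta>0$, and $\sum_{k\ge1}(\lambda_{ki}-\lambda_{kj})^2\le\kappa r_{ij}^2$ for all $i,j$.
\end{itemize}
Condition (C2) says that the chosen lags see a fixed fraction of the difference between any two sources. The number of sources and their spectra may change with $T$, but $K$ and $\kappa$ are fixed. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $K$ and $\kappa$ (and, in Section~\ref{ar}, on the constants of that example).

\section{The two SOBI estimates}\label{est}

\subsection{Joint diagonalization}

Let
\[
\hat S_k=\frac1{2(T-k)}\sum_{t=1}^{T-k}(x_tx_{t+k}'+x_{t+k}x_t'),\qquad R_k=\hat S_0^{-1/2}\hat S_k\hat S_0^{-1/2},
\]
and $Q(u)=\sum_{k=1}^K(u'R_ku)^2$.

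\begin{definition}
A SOBI estimate is $\hat\Gamma=U\hat S_0^{-1/2}$, where $U=(u_1,\dots,u_p)'$ is orthogonal. For the symmetric estimate, $U$ is a global maximizer of $\sum_jQ(u_j)$. For the deflation-based estimate, each $u_j$ is a global maximizer of $Q$ among the unit vectors orthogonal to $u_1,\dots,u_{j-1}$.
\end{definition}

Both estimates are affine equivariant, so we take $\Omega=I$ when studying them. For general $\Omega$ the statements apply to $\hat\Gamma\Omega$.

\subsection{Performance index}

The minimum distance index of Ilmonen et al.\ (2010) of a matrix $G$ with rows $g_j$ is given by
\begin{equation}\label{md}
(p-1)\MD(G)^2=\min_\pi\sum_{j=1}^p\Big(1-\frac{g_{j\pi(j)}^2}{|g_j|^2}\Big),
\end{equation}
where $\pi$ runs over the permutations. It lies in $[0,1]$.

\section{Asymptotic properties of the symmetric estimate}\label{asy}

\subsection{Expansion and limiting distribution}

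For fixed $p$ and $i\ne j$, Theorem 1(ii) of Miettinen et al.\ (2016) states that $\hat\gamma_{ji}=L_{ji}+o_p(T^{-1/2})$, where
\[
L_{ji}=\frac1{r_{ij}^2}\sum_{k=1}^K(\lambda_{kj}-\lambda_{ki})\big[(\hat S_k)_{ji}-\lambda_{kj}(\hat S_0)_{ji}\big].
\]
In spectral form, the limiting variance of $\sqrt TL_{ji}$ is
\begin{equation}\label{asv}
\ASV_{ji}=\frac1{2\pi r_{ij}^4}\int_{-\pi}^{\pi}\Big[\sum_{k=1}^K(\lambda_{kj}-\lambda_{ki})(\cos k\omega-\lambda_{kj})\Big]^2f_i(\omega)f_j(\omega)\,d\omega .
\end{equation}
It lies between $c/r_{ij}^2$ and $C/r_{ij}^2$. Define
\[
V_j=\frac1T\sum_{i\ne j}\frac1{r_{ij}^2},\qquad \eta=\max_jV_j+\frac{\log p}{T\delta^2}.
\]
Thus $V_j$ is, up to constants, the squared error that the fixed-$p$ theory predicts for row $j$. Our main result is that the relative error of this theory is controlled by $\eta$ alone.

\begin{theorem}\label{main}
Assume (C1) and (C2). There is $\eta_0=\eta_0(K,\kappa)>0$ such that the following holds for all $p$ and $T$ with $\eta\le\eta_0$. On an event $\mathcal E$ of probability at least $1-e^{-cT\delta^2}$, the symmetric estimate is unique up to the order and signs of its rows, and these can be chosen so that
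\begin{itemize}
\item[(i)] $\Ex[\|\hat\Gamma-I\|^21_{\mathcal E}]\le C\eta$;
\item[(ii)] $\Ex[(\hat\gamma_{ji}-L_{ji})^21_{\mathcal E}]\le C\eta\,\ASV_{ji}/T$ for all $i\ne j$.
\end{itemize}
\end{theorem}

To estimate the variances, put $\hat\lambda_{kj}=\hat\gamma_j'\hat S_k\hat\gamma_j$ and $\hat f_j(\omega)=1+2\sum_{k=1}^m\hat\lambda_{kj}\cos k\omega$. Let $\widehat{\ASV}_{ji}$ be (\ref{asv}) computed from these quantities.

\begin{corollary}\label{clt}
Assume (C1), (C2) and $\eta\to0$. Then
\begin{itemize}
\item[(i)] $(T/\ASV_{ji})^{1/2}\hat\gamma_{ji}\to_dN(0,1)$, uniformly in $i\ne j$;
\item[(ii)] for every $j$, $\ T\,\Ex\big[\sum_{i\ne j}\hat\gamma_{ji}^21_{\mathcal E}\big]=(1+O(\sqrt\eta))\sum_{i\ne j}\ASV_{ji}$, and
\[
T(p-1)\,\Ex[\MD(\hat\Gamma)^21_{\mathcal E}]=(1+O(\sqrt\eta))\sum_j\sum_{i\ne j}\ASV_{ji};
\]
\item[(iii)] if $m\to\infty$ and $m\eta\to0$, then $\max_{i\ne j}|\widehat{\ASV}_{ji}/\ASV_{ji}-1|\to_p0$.
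\end{itemize}
\end{corollary}

\subsection{A lower bound}

To see that $V_j$ is the right quantity, we adapt the Cram\'er--Rao argument for equivariant estimates that Wahl (2021) gave for principal subspaces.

\begin{proposition}\label{lower}
Under (C1) and (C2), every estimate $\tilde\Gamma$ with nonzero rows, even one that uses the true spectra, satisfies
\[
\sup_{\Omega\ \mathrm{orthogonal}}\Ex\,\MD(\tilde\Gamma\Omega)^2\ge\frac cp\sum_{j=1}^p\min(1,V_j).
\]
\end{proposition}

\section{An example: AR($d$) processes}\label{ar}

Let the sources be independent standardized Gaussian AR($d$) series, with $d\le K$. Suppose that their coefficient vectors lie in a fixed compact subset of the causal region and are at distance at least $c_0p^{-1/d}$ from each other. This is the largest possible order of separation. Call an estimate $\tilde\Gamma$ \emph{consistent} if $\min_P\|P\tilde\Gamma\Omega-I\|\to_p0$ uniformly over orthogonal $\Omega$, where $P$ runs over the signed permutation matrices. Put
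\[
n_1(p)=p^2\log p,\qquad n_2(p)=p\log p,\qquad n_d(p)=p\quad(d\ge3).
\]

\begin{corollary}\label{arcor}
In this model, as $p\to\infty$, the following are equivalent:
\begin{itemize}
\item[(a)] some estimate is consistent;
\item[(b)] $T/n_d(p)\to\infty$;
\item[(c)] $\eta\to0$, so that symmetric SOBI is consistent and Corollary~\ref{clt} applies.
\end{itemize}
\end{corollary}

There is thus no range of sample sizes in which separation is possible but the fixed-$p$ formulas fail. For comparison, the gap condition $p/(T\delta^2)\to0$ requires $T\gg p^{1+2/d}$. For AR(3) sources and $T=p\log p$, the noise level $\sqrt{p/T}$ exceeds $\delta$ by a factor of almost $p^{1/3}$, and yet (\ref{asv}) is asymptotically exact.

\section{Comparison with the deflation-based estimate}\label{comp}

If source $j$ is extracted before source $i$, the limiting variance of the deflation-based estimate has the denominator $(\lambda_j'(\lambda_j-\lambda_i))^2$. When $|\lambda_i|=|\lambda_j|$ this equals $r_{ij}^4/4$, while the numerator does not become small with $r_{ij}$. The next theorem shows that with many sources this leads to inconsistency.

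\begin{theorem}\label{defl}
Let $K=2$ and $p\to\infty$. Let the sources be independent standardized Gaussian MA(2) series with $|\lambda_j-\lambda_j^\circ|\le p^{-2}$, where $\lambda_j^\circ=\frac14(\cos\frac{2\pi j}p,\sin\frac{2\pi j}p)'$.
\begin{itemize}
\item[(i)] If $T/(p^2\log p)\to\infty$, the symmetric estimate is consistent and Corollary~\ref{clt} applies.
\item[(ii)] If $T\ge p^2$ and $T=o(p^4/\log^3p)$, the deflation-based estimate satisfies $\Pb(\MD(\hat\Gamma)\ge c)\to1$ for an absolute constant $c>0$.
\end{itemize}
\end{theorem}

The tolerance $p^{-2}$ allows the norms $|\lambda_j|$ to be distinct, as the fixed-$p$ theory assumes. The failure is not caused by local maxima, since every row is an exact global maximizer. A positive fraction of the rows prefer a mixture of neighbouring sources to any single source.

\section{Concluding remarks}\label{concl}

For symmetric SOBI, sums of limiting variances remain reliable far beyond the range of perturbation theory, and for well spread autoregressive sources they do so whenever consistent separation is possible. The choice between the two SOBI estimates, which affects only a constant when $p$ is fixed, can change the power of $p$ in the required sample size.

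The results are limited to independent Gaussian sources with known mean and to a fixed set of lags satisfying (C2). They concern the global maximizer, and do not assert that a particular algorithm finds it. We make no claim about the limiting distribution of the diagonal elements, which only fix the scales. A general counterpart of Theorem~\ref{main} for the deflation-based estimate remains open.

\section*{Appendix}

The proof of Theorem~\ref{main} has three parts. A solution of the estimating equations whose residual is small on every neighbourhood of sources is shown to be the global maximizer (Lemma~\ref{opt}). Such a solution is then shown to exist with high probability (Lemmas~\ref{der}--\ref{boot}). Finally, the Poincar\'e inequality gives the expansion. Combining a smooth cutoff with Gaussian concentration follows Koltchinskii and Lounici (2016), and the continuity argument in Lemma~\ref{boot} is of a kind familiar from random matrix theory.

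\subsection*{Preliminaries}

For independent standard Gaussian vectors $\xi,\zeta$ we use the following facts.
\begin{itemize}
\item[(G1)] If $g$ is $L$-Lipschitz, then $\Var g(\xi)\le\Ex|\nabla g(\xi)|^2$ and $\Pb(g-\Ex g>x)\le e^{-x^2/2L^2}$.
\item[(G2)] If $F$ is a Lipschitz map into a finite-dimensional space with a seminorm $\sz\cdot$, then $\Ex\sz{F(\xi)-\Ex F}\le\frac\pi2\Ex\sz{DF(\xi)\zeta}$ (the Maurey--Pisier inequality; Pisier, 1986, Theorem 2.2).
\item[(G3)] If an $n\times n$ matrix $X$ has independent $N(0,b_{ij}^2)$ entries, then
\[
\Ex\|X\|^2\le C\Big(\max_i\sum_jb_{ij}^2+\max_j\sum_ib_{ij}^2+\max_{i,j}b_{ij}^2\log n\Big)
\]
(Bandeira and van Handel, 2016, Theorem 3.1, with (G1)). By Jensen's inequality the bound also holds for any centred Gaussian matrix whose covariance is dominated by that of $X$.
\end{itemize}
We also use that an $L$-Lipschitz scalar function is $L$-Lipschitz in Frobenius norm when applied to symmetric matrices.

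Let $Z$ be the $p\times T$ matrix of sources. Its rows are $z_a=\Sigma_a^{1/2}\xi_a$, where $\xi=(\xi_1,\dots,\xi_p)$ is standard Gaussian and
\begin{equation}\label{toep}
\kappa^{-1}I\le\Sigma_a\le\kappa I,\qquad \|\Sigma_a-\Sigma_b\|_F+\|\Sigma_a^{1/2}-\Sigma_b^{1/2}\|_F\le C\sqrt T\,r_{ab}.
\end{equation}
We have $\hat S_k=ZA_kZ'/T$, where $A_0=I$ and otherwise $A_k$ has the entries $T/(2(T-k))$ on its two $k$th off-diagonals. For $k\le T/2$, $\|A_k\|\le2$. Write $S[B]$ for the principal submatrix of $S$ on an index set $B$. For a unit vector $v$, the covariance matrix of $Z'v$ is at most $\kappa I$. The Hanson--Wright inequality and a net argument (Vershynin, 2018) therefore give
\begin{equation}\label{hw}
\Pb\Big(\|(\hat S_k-\Lambda_k)[B]\|>C\sqrt{\tfrac{|B|+x}T}+C\tfrac{|B|+x}T\Big)\le2e^{-x}.
\end{equation}
Since $r_{ab}\le2\sqrt K$, we have $p/T\le C\eta$. For small $\eta$, (\ref{hw}) thus implies $\Ex\|\hat S_k-\Lambda_k\|^4\le C(p/T)^2\le C\eta^2$. Also, $T\delta^2\ge\eta^{-1}\log p$ implies $e^{-cT\delta^2}\le\eta^2p^{-4}$ for small $\eta$.

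\subsection*{Solutions of the estimating equations}

A \emph{tuple} is a list $E=(E_1,\dots,E_K)$ of symmetric $p\times p$ matrices. Its entries $E_{ab}$ are vectors in $\mathbb R^K$, a dot denotes the inner product of $\mathbb R^K$, and $\|E\|^2=\sum_k\|E_k\|^2$, $\|E\|_F^2=\sum_k\|E_k\|_F^2$. Write $\Lambda=(\Lambda_1,\dots,\Lambda_K)$. Put $s_l=2^l\delta$ and $B_{a,l}=\{b:r_{ab}<s_l\}$, so that $B_{a,0}=\{a\}$. Define
\[
N_a(E)^2=\sum_{l\ge1}\frac{\|E[B_{a,l}]\|^2}{s_l^2},\qquad N(E)=\max_aN_a(E).
\]
Summing over the shells $B_{a,n}\setminus B_{a,n-1}$, on which $r_{ac}\ge s_n/2$, gives
\begin{equation}\label{col}
\sum_{c\notin B_{a,l}}\frac{|(Ey)_c|^2}{r_{ac}^2}\le4N(E)^2|y|^2\quad\text{if $y$ is supported in $B_{a,l}$, $l\ge0$.}
\end{equation}

A \emph{frame} for a tuple $R$ is a triple $(U,D,E)$, where $U$ is orthogonal, $D$ is a diagonal tuple with diagonal entries $d_a\in\mathbb R^K$, $E$ has zero diagonal, and
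\begin{equation}\label{ee}
URU'=D+E,\qquad (d_a-d_b)\cdot E_{ab}=0\quad\text{for all }a,b.
\end{equation}
These are the estimating equations of symmetric SOBI. The \emph{size} of the frame is the following seminorm of $Y=(U-I,D-\Lambda,E)$:
\[
\sz Y=\max\Big\{\|U-I\|,\ \max_{a\ne b}\frac{|(d_a-\lambda_a)-(d_b-\lambda_b)|}{r_{ab}},\ N(E)\Big\}.
\]
If the size is at most $1/2$, then $r_{ab}/2\le|d_a-d_b|\le2r_{ab}$.

\begin{lemma}\label{opt}
Let $R$ have a frame of size $\sigma\le1/64$, and put $M=U'DU$.
\begin{itemize}
\item[(a)] For $m\in\mathbb R^K$ and $v,w\in\mathbb R^p$, with $|v|_m^2=\sum_bv_b^2|m-d_b|^2$,
\[
\Big|\sum_{b,c}v_bw_c\,(m-d_b)\cdot E_{bc}\Big|\le16\sigma|v|_m|w|_m .
\]
\item[(b)] $M$ is the unique commuting tuple nearest to $R$ in Frobenius norm. Up to the order and signs of its rows, $U$ is the unique maximizer of the symmetric criterion. No other frame for $R$ has size at most $1/64$.
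\item[(c)] If $M^*$ is a commuting tuple nearest to some tuple $R^*$, then $\|M^*-M\|_F\le4\|R^*-R\|_F$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $a$ with $d_a$ nearest to $m$. Write $B_l=B_{a,l}$, and let $w^{(l)}$ be the restriction of $w$ to $B_l\setminus B_{l-1}$. For $c$ in this shell, $s_l\le2r_{ac}\le4|d_a-d_c|\le8|m-d_c|$. The pairs with $b\in B_l$ and $c\in B_l\setminus B_{l-1}$ for some $l\ge1$ therefore contribute at most
\[
|v|_m\sum_{l\ge1}\|E[B_l]\|\,|w^{(l)}|\le|v|_mN_a(E)\Big(\sum_ls_l^2|w^{(l)}|^2\Big)^{1/2}\le8\sigma|v|_m|w|_m.
\]
The pair $(a,a)$ contributes nothing. The remaining pairs have $b\in B_l\setminus B_{l-1}$ and $c\in B_{l-1}$. For them, (\ref{ee}) allows us to replace $m-d_b$ by $m-d_c$, and the same bound follows with $v$ and $w$ interchanged.

(b) Write any commuting tuple as $M^*=U'(\sum_jm_jv_jv_j')U$, with $m_j\in\mathbb R^K$ and an orthonormal basis $(v_j)$. Then $\|M^*-M\|_F^2=\sum_j|v_j|_{m_j}^2$. Since $E$ has zero diagonal and $\sum_jv_jv_j'=I$, part (a) gives
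\[
\langle R-M,M^*-M\rangle=\sum_j\sum_{b,c}v_{jb}v_{jc}(m_j-d_b)\cdot E_{bc}\le\tfrac14\|M^*-M\|_F^2 .
\]
Hence
\begin{equation}\label{growth}
\|R-M^*\|_F^2-\|R-M\|_F^2\ge\tfrac12\|M^*-M\|_F^2 .
\end{equation}
An orthogonal $O$ maximizes the criterion exactly when $O'\mathrm{diag}(ORO')O$ is a nearest commuting tuple. Such an $O$ diagonalizes $M$. As the $d_a$ are distinct, $O=PU$ for a signed permutation $P$. If also $\|O-I\|\le1/64$, then $P=I$.

(c) As $\|R^*-M^*\|_F\le\|R^*-M\|_F$, the left side of (\ref{growth}) is at most $2\langle R^*-R,M^*-M\rangle$.
\end{proof}

Write $\|X\|_r^2=\sum_{a,b}r_{ab}^2X_{ab}^2$.

\begin{lemma}\label{der}
For a sufficiently small $\varepsilon=\varepsilon(K)\le1/64$, the set $\mathcal G$ of tuples with a frame of size $\sigma<\varepsilon$ is open, and the frame is a smooth function on $\mathcal G$. Let dots over letters denote derivatives in a direction $\dot R$. Put $G=U\dot RU'$, $X=\dot UU'$ and $X^\circ_{ab}=(\lambda_a-\lambda_b)\cdot G_{ab}/r_{ab}^2$. Then
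\begin{equation}\label{Xb}
\|X\|_r+\|\dot D\|_F\le C\|\dot R\|_F,\qquad \|X-X^\circ\|_r\le C\sigma\|\dot R\|_F .
\end{equation}
\end{lemma}

\begin{proof}
Regard $D$ and $E$ as the diagonal and off-diagonal parts of $URU'$, and let $X$ be any skew-symmetric matrix. Then
\begin{equation}\label{lin}
\dot D+\dot E=G+[X,D]+[X,E],\qquad [X,E]=XE+(XE)',
\end{equation}
and the linearization of the second equation in (\ref{ee}) is
\begin{equation}\label{lin2}
|d_a-d_b|^2X_{ab}=(d_a-d_b)\cdot G_{ab}+(d_a-d_b)\cdot[X,E]_{ab}+(\dot d_a-\dot d_b)\cdot E_{ab}.
\end{equation}
Apply Lemma~\ref{opt}(a) with $m=d_a$ and $w$ the $a$th row of $X$, maximize over $v$, and sum over $a$. This gives
\[
\sum_{a\ne b}r_{ab}^{-2}|(d_a-d_b)\cdot(XE)_{ab}|^2\le C\sigma^2\|X\|_r^2 .
\]
By (\ref{col}) with $l=0$, $\sum_{b\ne a}|E_{ab}|^2/r_{ab}^2\le4\sigma^2$. Since $\dot d_a=G_{aa}+2(XE)_{aa}$, it follows that $\|\dot D\|_F\le\|G\|_F+4\sigma\|X\|_r$, and also that
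\[
\sum_{a\ne b}r_{ab}^{-2}|(\dot d_a-\dot d_b)\cdot E_{ab}|^2\le16\sigma^2\|\dot D\|_F^2 .
\]
Finally, $(d_a-d_b)/|d_a-d_b|^2$ is within $C\sigma/r_{ab}$ of $(\lambda_a-\lambda_b)/r_{ab}^2$. So every solution of (\ref{lin2}) satisfies $\|X-X^\circ\|_r\le C\sigma(\|G\|_F+\|X\|_r)$. As $\|X^\circ\|_r\le\|G\|_F=\|\dot R\|_F$, we obtain (\ref{Xb}) for small $\varepsilon$. In particular $\dot R=0$ forces $X=0$. The implicit function theorem therefore applies to the $p(p-1)/2$ equations for $U$, and Lemma~\ref{opt}(b) identifies the local solution with the frame.
\end{proof}

From now on $\varepsilon$ is fixed.

\begin{lemma}\label{gauss}
At every point of $\mathcal G$, $\sz{\dot Y}\le C\|\dot R\|_F/\delta$. If $\dot R$ is a linear function of a standard Gaussian vector $\zeta$ with $\|\dot R\|_F\le|\zeta|/\sqrt T$, then $\Ex\sz{\dot Y}\le C\sqrt\eta$.
\end{lemma}

\begin{proof}
Fix $a$ and $l\ge1$, and let $B=B_{a,l}$, $B^+=B_{a,l+1}$. Split the product $(XE)[B]$ according to whether the summation index $c$ lies in $B^+$. The part with $c\in B^+$ has operator norm at most $\|X\|\,\|E[B^+]\|$. The other part is the product of $(X_{bc}r_{ac})_{b\in B,c\notin B^+}$ and $(E_{cb}/r_{ac})_{c\notin B^+,b\in B}$. Here $r_{ac}\le2r_{bc}$, so by (\ref{col}) its Frobenius norm is at most $C\|X\|_r$. By (\ref{Xb}) and (\ref{lin}), there are thus tuples $H_{a,l}$ of order $|B_{a,l}|$, linear in $\dot R$, with $\|H_{a,l}\|_F\le C\|\dot R\|_F$ and
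\[
N_a(\dot E)\le\psi_a+4\varepsilon\|X\|,\qquad \psi_a^2=\sum_{l\ge1}\|H_{a,l}\|^2/s_l^2 .
\]
Consequently
\[
\sz{\dot Y}\le2\|X\|+2\max_a|\dot d_a|/\delta+\max_a\psi_a .
\]
Each term is at most $C\|\dot R\|_F/\delta$, which proves the first claim.

Now let $\dot R$ be Gaussian. By (\ref{Xb}), the vector $(r_{ab}X_{ab})_{a<b}$ has covariance at most $(C/T)I$. Applying (G3) to the upper triangle of $X$ gives $\Ex\|X\|^2\le C\eta$. Each $\dot d_a$ has covariance at most $(C/T)I$, so $\Ex\max_a|\dot d_a|\le C\sqrt{(\log p)/T}\le C\delta\sqrt\eta$. Again by (G3),
\[
\Ex\psi_a^2\le\frac CT\sum_{l\ge1}\frac{|B_{a,l}|}{s_l^2}\le\frac CT\Big(\frac1{\delta^2}+\sum_{b\ne a}\frac1{r_{ab}^2}\Big)\le C\eta .
\]
As $\psi_a$ is $C/(\sqrt T\delta)$-Lipschitz in $\zeta$, (G1) gives $\Ex\max_a\psi_a\le C\sqrt\eta$.
\end{proof}

Define $h(R)=\sz Y$ on $\mathcal G$ and $h(R)=\varepsilon$ elsewhere. By compactness of the orthogonal group, a limit of tuples with $h\le\varepsilon'<\varepsilon$ again has $h\le\varepsilon'$. Hence $h$ is continuous, and Lemma~\ref{gauss} shows that it is $C/\delta$-Lipschitz on the whole space.

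\subsection*{Existence of a small frame}

Let $\tilde Z$ be the Frobenius projection of $\sqrt{2/T}\,Z$ onto the convex set of matrices of operator norm at most one. The projection truncates singular values at one, so $\tilde Z=\hat S_0^{-1/2}Z/\sqrt T$ whenever $\hat S_0\ge I/2$. We redefine $R_k=\tilde ZA_k\tilde Z'$. This changes nothing when $\hat S_0\ge I/2$, and makes $R$ a bounded, $C/\sqrt T$-Lipschitz function of $\xi$.

\begin{lemma}\label{boot}
If $\eta$ is small enough, then $\Ex h(R)^2\le C\eta$.
\end{lemma}

\begin{proof}
For $0\le t\le1$ put $R^t=\Lambda+t(R-\Lambda)$ and $h_t=h(R^t)$. The function $h_t$ is $C/(\sqrt T\delta)$-Lipschitz in $\xi$, so $\Var h_t\le C\eta$. Moreover $\Ex h_t$ is continuous in $t$, and $h_0=0$. It therefore suffices to prove, with $C$ independent of $t$, that
\begin{equation}\label{claim}
\Ex h_t\le\varepsilon/4\quad\Longrightarrow\quad\Ex h_t\le C\sqrt\eta ,
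\end{equation}
because then $\Ex h_t$ cannot reach $\varepsilon/4$ when $\eta$ is small. Fix $t$ with $\Ex h_t\le\varepsilon/4$.

\emph{Step 1: fluctuations.} Let $\chi$ equal $1$ on $[0,\varepsilon/2]$, equal $0$ on $[3\varepsilon/4,\varepsilon]$, and be linear in between. Put $F=\chi(h_t)Y(R^t)$, with $F=0$ if $R^t\notin\mathcal G$. This is a Lipschitz function of $\xi$. For almost every $\xi$, either $DF(\xi)=0$ or $\sz{DF(\xi)\zeta}\le5\sz{\dot Y}$ with $\dot R=t\,DR(\xi)\zeta$. By (G2) and Lemma~\ref{gauss}, $\Ex\sz{F-\Ex F}\le C\sqrt\eta$. Together with (G1) and (\ref{hw}), this shows that the set $\mathcal F$ of those $\xi$ for which
\[
h_t\le\varepsilon/2,\qquad\sz{Y-\Ex F}\le C\sqrt\eta,\qquad\max_{0\le k\le K}\|\hat S_k-\Lambda_k\|\le C\sqrt\eta
\]
has probability at least $0.9$, for a suitable $C$.

\emph{Step 2: sign changes.} Replacing $\xi_a$ by $-\xi_a$ turns the frame into $(JUJ,D,JEJ)$, where $J$ changes the $a$th sign. The size is unchanged. Hence $\Ex F=(\bar U,\bar D,0)$ with $\bar U$ diagonal. On $\mathcal F$ we therefore have $N(E)\le C\sqrt\eta$, and the off-diagonal part of $U$ has norm at most $C\sqrt\eta$. The rows of $U$ are unit vectors and $U_{aa}>0$, so
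\begin{equation}\label{UE}
\|U-I\|+N(E)\le C\sqrt\eta\quad\text{on }\mathcal F .
\end{equation}

\emph{Step 3: exchanging two sources.} Fix $a\ne b$ and write $r=r_{ab}$. We show that $|\bar D_{aa}-\bar D_{bb}|\le C\sqrt\eta\,r$. Let $\Pi$ transpose $a$ and $b$, and mark by $\sharp$ the quantities computed from $\Pi\xi$ instead of $\xi$. Put $Z^*=\Pi Z^\sharp$ and $\Lambda^*=\Pi\Lambda\Pi$. The rows $a$ and $b$ of $Z^*$ are $\Sigma_b^{1/2}\xi_a$ and $\Sigma_a^{1/2}\xi_b$, and its other rows are those of $Z$. So
\[
\Delta_k=\hat S_k(Z^*)-\hat S_k(Z)-(\Lambda_k^*-\Lambda_k),\qquad0\le k\le K,
\]
has at most $4p$ nonzero entries. Each is a centred Gaussian quadratic form, with variance at most $Cr^2/T$ by (\ref{toep}). Thus $\Ex\|\Delta_k\|_F^2\le C\eta r^2$. By Markov's inequality we can fix one $\xi$ such that $\xi\in\mathcal F$, $\Pi\xi\in\mathcal F$, and $\|\Delta_k\|_F\le C\sqrt\eta\,r$ for all $k$.

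Let $R^*,U^*,D^*,E^*$ be the conjugates by $\Pi$ of $(R^t)^\sharp,U^\sharp,D^\sharp,E^\sharp$. The whitening matrices of $Z$ and $Z^*$ are within $C\sqrt\eta$ of $I$ in operator norm, and within $C\|\Delta_0\|_F$ of each other in Frobenius norm. As $\|\Lambda^*-\Lambda\|_F=\sqrt2\,r$, we get
\begin{equation}\label{swap}
\|R^*-R^t-(\Lambda^*-\Lambda)\|_F\le C\sqrt\eta\,r .
\end{equation}
Put $O=U^*U'$, so that $\|O-I\|\le C\sqrt\eta$. By Lemma~\ref{opt}(b),(c),
\[
\sum_{i,j}O_{ij}^2|d_i^*-d_j|^2=\|U^{*\prime}D^*U^*-U'DU\|_F^2\le Cr^2 .
\]
The term $i=j=a$ gives $|d_a^*-d_a|\le Cr$. The triangle inequality then gives
\[
\sum_cO_{ac}^2|d_a-d_c|^2+\sum_cO_{ca}^2|d_a^*-d_c^*|^2\le Cr^2 .
\]
By (\ref{col}) and (\ref{UE}), both $\sum_{c\ne a}|E_{ac}|^2/|d_a-d_c|^2$ and its starred version are at most $C\eta$. Hence $|(OE)_{aa}|+|(E^*O)_{aa}|\le C\sqrt\eta\,r$. Now take the $(a,a)$ entry of the identity
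\[
(D^*+E^*)O-O(D+E)=U^*(R^*-R^t)U'
\]
and use (\ref{swap}). The result is $|d_a^*-d_a-(\lambda_b-\lambda_a)|\le C\sqrt\eta\,r$.

With $y_c=d_c-\lambda_c$ and $d_a^*=d_b^\sharp$, this reads $|y_b^\sharp-y_a|\le C\sqrt\eta\,r$. In the same way $|y_a^\sharp-y_b|\le C\sqrt\eta\,r$. So $y_a-y_b$ and $y_a^\sharp-y_b^\sharp$ are opposite up to $C\sqrt\eta\,r$. By the definition of $\mathcal F$, both are within $C\sqrt\eta\,r$ of $\bar D_{aa}-\bar D_{bb}$. This proves the bound on $\bar D_{aa}-\bar D_{bb}$.

Steps 2 and 3 give $h_t\le C\sqrt\eta$ on $\mathcal F$. Since $\Var h_t\le C\eta$, (\ref{claim}) follows.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}

Put
\[
\tau=\max\Big\{h(R),\ \min\big(\varepsilon,\max_{0\le k\le K}\|\hat S_k-\Lambda_k\|\big)\Big\},\qquad\mathcal E=\{\tau\le\varepsilon/2\}.
\]
Where $\|\hat S_0-I\|<\varepsilon$ we have $\|Z\|\le2\sqrt T$, so the derivative $\dot S_k$ of $\hat S_k$ in any unit direction of $\xi$ satisfies $\|\dot S_k\|_F\le C/\sqrt T$. Thus $\tau$ is $C/(\sqrt T\delta)$-Lipschitz. By Lemma~\ref{boot} and (\ref{hw}), $\Ex\tau^2\le C\eta$, and (G1) gives $\Pb(\mathcal E^c)\le e^{-cT\delta^2}$. On $\{\tau<\varepsilon\}$, Lemma~\ref{opt}(b) shows that the estimate is unique up to order and signs and equals $\Gamma=U\hat S_0^{-1/2}$. Since $\|\Gamma-I\|\le2\tau$, part (i) follows.

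For (ii), differentiate in a unit direction on $\{\tau<\varepsilon\}$. Up to errors of Frobenius norm $C\tau/\sqrt T$, the derivative of $\hat S_0^{-1/2}$ is $-\dot S_0/2$, and therefore, up to such errors,
\[
G_k=\dot S_k-\tfrac12(\dot S_0\Lambda_k+\Lambda_k\dot S_0),\qquad\dot\Gamma=X\Gamma-\tfrac12\dot S_0 .
\]
The first relation gives $X^\circ_{ab}-\frac12(\dot S_0)_{ab}=\dot L_{ab}+O(\tau/(\sqrt Tr_{ab}))$. With (\ref{Xb}), the second then gives
\[
\dot\Gamma_{ab}-\dot L_{ab}=\sum_{c\ne a,b}X_{ac}\Gamma_{cb}+O\Big(\frac\tau{\sqrt T\,r_{ab}}\Big).
\]
As $\|X\|_r\le C/\sqrt T$ and the direction is arbitrary,
\begin{equation}\label{grad}
|\nabla(\Gamma_{ab}-L_{ab})|^2\le\frac CT\Big(\frac{\tau^2}{r_{ab}^2}+\sum_{c\ne a,b}\frac{\Gamma_{cb}^2}{r_{ac}^2}\Big).
\end{equation}

We also need a crude bound. Let $\Phi=\sum_{k=0}^K\|\hat S_k-\Lambda_k\|_F$, so that $(\Ex\Phi^4)^{1/2}\le Cp^2/T$. On $\{\tau<\varepsilon\}$,
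\[
\sum_{i,j}U_{ij}^2|d_i-\lambda_j|^2=\|M-\Lambda\|_F^2\le4\|R-\Lambda\|_F^2\le C\Phi^2 .
\]
The terms $(a,a)$ and $(a,b)$ show that $r_{ab}|U_{ab}|\le C\Phi$. Hence $r_{ab}|\Gamma_{ab}-L_{ab}|\le C\Phi$.

Let $\varphi_{ab}=\chi(\tau)(\Gamma_{ab}-L_{ab})$, extended by zero, and $\theta=\max_{a\ne b}Tr_{ab}^2\Ex\varphi_{ab}^2<\infty$. The function $\varphi_{ab}$ is Lipschitz and odd in $\xi_a$, so it has mean zero. Since $\Ex L_{cb}^2\le C/(Tr_{cb}^2)$, we have $\Ex[\chi(\tau)^2\Gamma_{cb}^2]\le C(1+\theta)/(Tr_{cb}^2)$. Since $\max(r_{ac},r_{cb})\ge r_{ab}/2$,
\[
\sum_{c\ne a,b}\frac1{Tr_{ac}^2r_{cb}^2}\le\frac{4(V_a+V_b)}{r_{ab}^2}\le\frac{8\eta}{r_{ab}^2}.
\]
Finally, $|\nabla\chi(\tau)|^2\le C\eta1_{\mathcal E^c}$ almost everywhere. The Poincar\'e inequality and (\ref{grad}) now give
\[
\theta\le C\eta+C\eta(1+\theta)+C\eta\,p^2\,\Pb(\mathcal E^c)^{1/2}.
\]
For small $\eta$ this implies $\theta\le C\eta$, which is (ii). \qed

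\subsection*{Proof of Corollary~\ref{clt}}

We have $L_{ji}=z_j'Az_i/T$, where $A$ is a linear combination of $A_0,\dots,A_K$ with $\|A\|\le C/r_{ij}$ and $\|A\|_F^2\ge T/(2r_{ij}^2)$. The singular value decomposition of $\Sigma_j^{1/2}A\Sigma_i^{1/2}$ writes $L_{ji}$ as a sum of independent products of two independent centred normal variables. Each product carries a fraction $O(1/T)$ of the variance. Thus $L_{ji}$ is asymptotically normal, uniformly in $i,j$, and $\Ex L_{ji}^4\le9(\Var L_{ji})^2$.

For $k,l\le K$, the covariance of $(\hat S_k)_{ji}$ and $(\hat S_l)_{ji}$ is an average of four sums
\[
\frac1{(T-k)(T-l)}\sum_{s\in\mathbb Z}n_s\lambda_{sj}\lambda_{s\pm k\pm l,\,i},\qquad T-|s|-2K\le n_s\le T.
\]
By (C1), the Cauchy--Schwarz inequality and Parseval's identity, $T\Var L_{ji}=(1+O(1/T))\ASV_{ji}$. Theorem~\ref{main}(ii) now gives (i) and the first part of (ii).

On $\mathcal E$ the diagonal element is the largest in each row of $\hat\Gamma$, so the identity permutation attains (\ref{md}). Moreover $|\hat\gamma_j|^2=1+O(\tau)$, and
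\[
\Ex[\tau\hat\gamma_{ji}^21_{\mathcal E}]\le\Ex[(\hat\gamma_{ji}-L_{ji})^21_{\mathcal E}]+2(\Ex\tau^2\,\Ex L_{ji}^4)^{1/2}\le C\sqrt\eta\,\ASV_{ji}/T .
\]
This completes (ii).

For (iii), note that $m=o(T)$. On $\mathcal E$ we have $\max_j|\hat\lambda_{kj}-\lambda_{kj}|\le C(\tau+\|\hat S_k-\Lambda_k\|)$, and so $\max_j\int(\hat f_j-f_j)^2=O_p(m\eta+1/m)$. Also $\hat\lambda_j=d_j$, so every difference $\lambda_j-\lambda_i$ is estimated with relative error at most $\tau$. Substitution into (\ref{asv}) gives $\max_{i\ne j}r_{ij}^2|\widehat{\ASV}_{ji}-\ASV_{ji}|\to_p0$. \qed

\subsection*{Proof of Proposition~\ref{lower}}

Rescale the rows of $\tilde\Gamma$ to unit length. For orthogonal $\Omega$, (\ref{md}) gives $\min_P\|P\tilde\Gamma\Omega-I\|_F^2\le2(p-1)\MD(\tilde\Gamma\Omega)^2$. Replacing $\tilde\Gamma$ by a nearest orthogonal matrix $\tilde U$ at most doubles this distance. Put $U=\tilde U\Omega$ and $q_a=\sum_jU_{ja}^4$. From $1-x^4\le4(1-x)$ we get
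\begin{equation}\label{q}
\sum_a(1-q_a)\le2\min_P\|PU-I\|_F^2\le16(p-1)\MD(\tilde\Gamma\Omega)^2 .
\end{equation}

Let $\Omega$ be Haar distributed, and let $O_\phi$ be the rotation by $\phi$ in the coordinate plane $(a,b)$. If $Z$ is replaced by $O_\phi Z$, the law of $U$ becomes that of $UO_\phi'$. The score of the family $O_\phi Z$ at $\phi=0$ is $z_a'(\Sigma_b^{-1}-\Sigma_a^{-1})z_b$. Its variance is
\[
I_{ab}=\|\Sigma_a^{-1/2}(\Sigma_a-\Sigma_b)\Sigma_b^{-1/2}\|_F^2\le CTr_{ab}^2 .
\]
Put $H_{ab}=\sum_jU_{ja}^3U_{jb}$ and $w_{ab}=\sum_jU_{ja}^2U_{jb}^2$. Differentiating the expectation of $H_{ab}$ at $\phi=0$ and using the Cauchy--Schwarz inequality gives $(\Ex q_a-3\Ex w_{ab})^2\le I_{ab}\Ex H_{ab}^2$. By orthogonality,
\[
\sum_{b\ne a}w_{ab}=1-q_a,\qquad\sum_{b\ne a}H_{ab}^2=\sum_jU_{ja}^6-q_a^2\le1-q_a .
\]
If $\Ex(1-q_a)\le1/8$, then $\Ex q_a-3\Ex w_{ab}\ge1/2$, and summing over $b$ gives $\Ex(1-q_a)\ge cV_a$. So $\Ex(1-q_a)\ge c\min(1,V_a)$ in all cases, and (\ref{q}) completes the proof. \qed

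\subsection*{Proof of Corollary~\ref{arcor}}

On a compact subset of the causal region, the spectral densities are bounded above and below. The autocorrelations decay exponentially, and they form a Lipschitz function of the coefficients with values in $\ell^2$. By the Yule--Walker equations, the coefficients are a Lipschitz function of the first $d$ autocorrelations. Hence (C1) and (C2) hold, and $r_{ij}$ is comparable to the distance between the coefficient vectors.

For $s\ge\delta$, a volume argument shows that at most $Cps^d$ sources lie within distance $s$ of a given source. Summing over dyadic $s$ gives $T\eta\le Cn_d(p)$. Thus (b) implies (c), and (c) implies (a) by Theorem~\ref{main}.

Suppose now that $T\le An_d(p)$ along a subsequence, for a constant $A$. If $d\ge3$, then $TV_j\ge cp$ for all $j$. If $d=2$, a partition into squares shows that at least $cp^2s^2-p$ ordered pairs $i\ne j$ have $r_{ij}\le s$, for $s\le1$. Integrating against $s^{-3}ds$ gives $\sum_jTV_j\ge cp^2\log p$. In both cases the average of the $TV_j$ is at least $cn_d(p)$ and their maximum is at most $Cn_d(p)$. The bound in Proposition~\ref{lower} then stays away from zero, which excludes consistency.

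If $d=1$, ordering the coefficients gives at least $p/8$ disjoint pairs $(a,b)$ with $r_{ab}\le C/p$. For each pair take $\Omega=O_\phi$ in that plane, with a fixed $0<\phi\le\pi/6$. The Kullback--Leibler divergence of this model from the one with $\Omega=I$ equals $\frac12I_{ab}\sin^2\phi\le CA\phi^2\log p$. For small $\phi$, Fano's inequality shows that the pair cannot be identified with probability tending to one. But an estimate with $\min_P\|P\tilde\Gamma\Omega-I\|<\frac12\sin\phi$ identifies it. So (a) implies (b). \qed

\subsection*{Proof of Theorem~\ref{defl}}

For large $p$, (C1) and (C2) hold with an absolute $\kappa$, and $\eta\le Cp^2(\log p)/T$. This gives (i).

For (ii), put $\rho=1/4$, $\ell=(p/T)^{1/3}$ and $n=p\ell$. Then $\ell\to0$, $n/\log p\to\infty$ and $\sqrt{n/T}=\ell^2$. Let $\Lambda^\circ$ be the diagonal tuple with entries $\lambda_a^\circ$. Put $W=R-\Lambda^\circ$ and
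\[
W^0_k=\hat S_k-\Lambda_k-\tfrac12\big((\hat S_0-I)\Lambda_k+\Lambda_k(\hat S_0-I)\big).
\]
An \emph{arc} is a set of cyclically consecutive indices. By (\ref{hw}), with probability tending to one, $\|\hat S_k-\Lambda_k\|\le C\sqrt{p/T}$ for $k\le2$ and, for all arcs $B$,
\begin{equation}\label{arcs}
\|W-W^0\|\le C\Big(\frac pT+\frac1{p^2}\Big)\le\frac C{\sqrt T},\qquad\|W^0[B]\|\le C\sqrt{\frac{|B|+\log p}T}.
\end{equation}
We work on this event. For $y\in\mathbb R^p$ put $S_a(y)^2=\sum_by_b^2|\lambda_b^\circ-\lambda_a^\circ|^2$. For fixed $0<\beta\le1$, consider the arcs $B_l=\{b:|\lambda_b^\circ-\lambda_a^\circ|<2^l\ell/\beta\}$, $l\ge0$. They satisfy $\|W[B_l]\|\le C(2^l/\beta)^{1/2}\ell^2$. The part of $y$ outside $B_{l-1}$ has norm at most $2\beta S_a(y)/(2^l\ell)$. If $y^0$ is the restriction of $y$ to $B_0$, summing over the shells gives
\begin{equation}\label{tail}
|y'Wy-y^{0\prime}Wy^0|\le C\sqrt\beta\,\ell\,|y|\,S_a(y).
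\end{equation}
Taking $\beta=1$,
\begin{equation}\label{form}
|y'Wy|\le C\big(\ell^2|y|^2+\ell|y|S_a(y)\big).
\end{equation}

\emph{Step 1: upper bounds for $Q$.} For a unit vector $u$ let $\mu=u'\Lambda^\circ u$ and $v(u)=\sum_bu_b^2|\lambda_b^\circ-\mu|^2=\rho^2-|\mu|^2$. Then
\[
Q(u)\le\rho^2-v(u)+C|u'Wu|.
\]
If $\lambda_a^\circ$ is nearest to $\mu$, then $S_a(u)^2\le4v(u)$. So (\ref{form}) gives
\begin{equation}\label{loc}
Q(u)\ge\rho^2\quad\Longrightarrow\quad v(u)\le C\ell^2 .
\end{equation}
Next suppose that $|u-e_a|\le\beta\le1/2$ for some $a$. Then $v(u)\ge u_a^2S_a(u)^2\ge S_a(u)^2/4$. Also $|u^{0\prime}Wu^0|\le|W_{aa}|+2\beta\|W[B_0]\|$, where $|W_{aa}|=o(\ell^2)$. By (\ref{tail}),
\begin{equation}\label{pure}
Q(u)\le\rho^2+(C\sqrt\beta+o(1))\ell^2 .
\end{equation}

\emph{Step 2: many mixtures do better.} For a small constant $\gamma$, take $\lfloor p/\nu\rfloor$ disjoint arcs of length $\nu=\lfloor\gamma n\rfloor$. In each such arc $B$ choose an index $a$, and put $\alpha=\lambda_a^\circ/\rho$ and $H=\alpha\cdot W^0[B]$. The off-diagonal entries of $H$ are bilinear forms like those in the proof of Corollary~\ref{clt}, so $\Ex H_{bc}^2\ge c/T$ and $\Ex H_{bc}^4\le C/T^2$. Entries with disjoint index pairs are independent. By Chebyshev's inequality, $\|H\|_F^2\ge c\nu^2/T$ with probability $1-O(1/\nu)$. With probability tending to one, this holds for at least half of the arcs.

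For such an arc, (\ref{arcs}) gives $\|H\|\le C\sqrt{\nu/T}$ and $|\mathrm{tr}\,H|=o(\nu\sqrt{\nu/T})$. The absolute values of the eigenvalues sum to at least $\|H\|_F^2/\|H\|$. Hence at least $c\nu$ eigenvalues exceed $c\sqrt\gamma\,\ell^2$, with $c$ independent of $\gamma$. Put
\[
\mathcal B_a(y)=y'(\alpha\cdot R-\rho I)y=-\frac{S_a(y)^2}{2\rho}+\alpha\cdot y'Wy .
\]
The corresponding unit eigenvectors $w$ satisfy $\mathcal B_a(w)\ge(c\sqrt\gamma-C\gamma^2-o(1))\ell^2$. Fixing $\gamma$ small, we obtain an orthonormal family $\mathcal W$ of at least $cp$ vectors, each with an index $a=a(w)$, such that $\mathcal B_a(w)\ge c_1\ell^2$ and $S_a(w)\le C\ell$.

\emph{Step 3: deflation does not exhaust these mixtures.} We show by induction that, for a small constant $\theta>0$,
\begin{equation}\label{gain}
Q(u_j)\ge(\rho+c_1\ell^2/2)^2,\qquad j\le\theta p .
\end{equation}
Suppose that this holds for the first $m$ rows, where $0\le m\le\theta p$, and let $P$ be the projection onto their span. By (\ref{loc}),
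\[
\|[\Lambda^\circ,P]\|_F^2=2\|(I-P)\Lambda^\circ P\|_F^2\le2\sum_{j\le m}v(u_j)\le Cm\ell^2 .
\]
Because the arcs are disjoint, there is a single diagonal tuple $\Delta$ with $\|\Delta\|\le C\ell$ and $(\Lambda^\circ-\lambda^\circ_{a(w)})w=\Delta w$ for all $w\in\mathcal W$. Then $(\Lambda^\circ-\lambda_{a(w)}^\circ)Pw=P\Delta w+[\Lambda^\circ,P]w$. With the Euclidean norms $\|y\|_a^2=\ell^2|y|^2+S_a(y)^2$, this yields
\[
\sum_{w\in\mathcal W}\|Pw\|_{a(w)}^2\le m\ell^2+2\|P\Delta\|_F^2+2\|[\Lambda^\circ,P]\|_F^2\le Cm\ell^2 .
\]
So some $w$ has $\|Pw\|_a\le C\sqrt\theta\,\ell$. By (\ref{form}), $|\mathcal B_a(y)|\le C\|y\|_a^2$ for all $y$, and $\|w\|_a\le C\ell$. Therefore $y=w-Pw$ satisfies
\[
\mathcal B_a(y)\ge(c_1-C\sqrt\theta)\ell^2\ge c_1\ell^2/2
\]
if $\theta$ is small. In particular $0<|y|\le1$. The vector $u=y/|y|$ is orthogonal to the first $m$ rows, and $Q(u)^{1/2}\ge\alpha\cdot u'Ru\ge\rho+c_1\ell^2/2$. The next row does at least as well, which proves (\ref{gain}).

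Comparing (\ref{gain}) with (\ref{pure}), we find a constant $\beta>0$ such that each of the first $\lfloor\theta p\rfloor$ rows of $U$ is farther than $\beta$ from every $\pm e_a$. As $\|\hat\Gamma-U\|\to0$, each of the corresponding rows of $\hat\Gamma$ contributes at least $\beta^2/4$ to (\ref{md}). Hence $\MD(\hat\Gamma)^2\ge\theta\beta^2/5$ with probability tending to one. \qed

\section*{References}
\begin{description}
\item Bachoc, F., Genton, M.~G., Nordhausen, K., Ruiz-Gazen, A. and Virta, J. (2020). Spatial blind source separation. \emph{Biometrika} 107, 627--646.
\item Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2479--2506.
\item Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. \emph{IEEE Trans. Signal Process.} 45, 434--444.
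\item Cai, Y. and Li, R.-C. (2017). Perturbation analysis for matrix joint block diagonalization. arXiv:1703.00591.
\item Cardoso, J.-F. (1994). Perturbation of joint diagonalizers. Technical report, T\'el\'ecom Paris.
\item He, H. and Kressner, D. (2022). Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248.
\item Ilmonen, P., Nordhausen, K., Oja, H. and Ollila, E. (2010). A new performance index for ICA: properties, computation and asymptotic analysis. In \emph{Latent Variable Analysis and Signal Separation}, 229--236. Springer.
\item Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. \emph{Adv. Math.} 412, 108808.
\item Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 1976--2013.
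\item Miettinen, J., Illner, K., Nordhausen, K., Oja, H., Taskinen, S. and Theis, F.~J. (2016). Separation of uncorrelated stationary time series using autocovariance matrices. \emph{J. Time Series Anal.} 37, 337--354. arXiv:1405.3388.
\item Miettinen, J., Nordhausen, K., Oja, H. and Taskinen, S. (2014). Deflation-based separation of uncorrelated stationary time series. \emph{J. Multivariate Anal.} 123, 214--227.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.
\item Zhang, B., Hao, S. and Yao, Q. (2022). Blind source separation over space. arXiv:2201.02023.
\end{description}

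\end{document}
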